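# Bayesian Inference for a Class of Nonstationary and Long-Memory Time Series via One Round of Divide and Conquer

Claude

*Autonomous unpublished manuscript*

## Abstract

Divide-and-conquer methods split a long time series into subsequences, process each on its own machine, and merge the results once. Existing posterior guarantees are asymptotic and rely on stationarity and short memory. We give a one-round method with a finite-sample guarantee that needs neither. Our main application is to correctly specified models with Gaussian or Student innovations, whose conditional location and scatter are linear filters of observed inputs. We assume that the transfer functions continue analytically across the unit circle except along finitely many rays, that the inputs grow at most polynomially, and that the prior and parametrization are mildly regular. Then, for every partition of $T$ observations into consecutive subsequences, messages of size $\varepsilon^{-2}\operatorname{polylog}(T/\varepsilon)$ bring the $\chi^2$ divergence from the full posterior below $\varepsilon^2$ with high probability. This covers unit roots, cointegration, fractional integration of any order and integrated GARCH. We also show that the Wasserstein barycenter fails for a random walk split in two, and that analytic continuation cannot be replaced by polynomial decay of the filter.

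## 1 Introduction

Posterior sampling for a long time series is expensive because each likelihood evaluation visits every observation. Divide-and-conquer methods spread this cost over $K$ machines, each holding one subsequence. They are most attractive when each machine sends a single short message to a coordinator. For independent data, established aggregation rules include weighted averages of draws (Scott et al., 2016) and Wasserstein barycenters (Li et al., 2017; Srivastava et al., 2018).

Ou et al. (2021) brought the barycenter to general time series with their method DC-BATS. They prove that its error is negligible on the scale $T^{-1/2}$ for a stationary, mixing series with a forgetful score. This requires unbiased subsequence maximum likelihood estimators and subsequences that grow at a suitable rate. They leave open the treatment of nonstationary series, of long-range dependence, and of subsequences of fixed finite length.

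Each of these causes a separate difficulty. Under nonstationarity, the subsequences carry random and unequal amounts of information, and the posterior need not be close to normal. Under long memory, a machine cannot evaluate its own terms of the likelihood, since they depend on data held elsewhere. With many short subsequences, small local biases accumulate.

We address the three difficulties together for *observation-driven* models, in which the conditional law of an observation is set by a finite-dimensional index computed from the past. Each machine treats the influence of earlier subsequences as additional unknown parameters. It draws one point from a tempered local posterior, reports the linear part of its log-likelihood at that point exactly, and estimates the remainder without bias from a small weighted sample.

Our results are as follows.

1. **A general finite-sample guarantee (Theorem 1).** Suppose that the model is correctly specified, that the observation family is smooth and identifiable, and that the index has approximate rank $D$ on each subsequence. Then the full posterior is recovered in $\chi^2$ divergence. The message size is polynomial in $D$, a curvature bound, and a logarithmic measure of information gain. It depends explicitly on $K$ only through $\log K$.
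2. **Nonstationarity and long memory together (Theorem 2).** The messages are polylogarithmic in $T$ for the Gaussian and Student filter models described in the abstract. No condition links $K$ to $T$, and Cauchy innovations are allowed.
3. **Two obstructions (Theorem 3).** The barycenter fails for a random walk with $K=2$. Moreover, once inputs may grow polynomially, polynomial decay of the filter, however fast, does not ensure that any one-round method succeeds with $o(T)$ bits.

Section 2 describes the method and its relation to earlier work. Section 3 states the theory, Section 4 applies it to standard models, and Section 5 discusses its limits. All proofs are in the Appendix.

## 2 Divide-and-conquer for observation-driven time series

### 2.1 The time-series model

Let $(X_t)$ be adapted to a filtration $(\mathcal F_t)$. Each observation is stored with an $\mathcal F_{t-1}$-measurable input $W_t$, which may contain covariates and a fixed number of lags. Let $\{p(\cdot\mid\eta):\eta\in\mathcal H\}$ be a family of positive densities, where $\mathcal H\subseteq\mathbb R^q$ is open. We set $p(\cdot\mid\eta)=0$ for $\eta\notin\mathcal H$.

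The model states that
$$X_t\mid\mathcal F_{t-1}\sim p(\cdot\mid\eta_t(\theta)),\qquad\theta\in\Theta,$$
where the index $\eta_t(\theta)\in\mathcal H$ is $\mathcal F_{t-1}$-measurable and may depend on the entire past. For a prior $\Pi_0$, the *full posterior* is
$$\Pi(d\theta)\propto e^{\ell(\theta)}\Pi_0(d\theta),\qquad \ell(\theta)=\sum_{t=1}^T\log p(X_t\mid\eta_t(\theta)).$$

Fix any integers $0=t_0<\dots<t_K=T$. Machine $k$ holds $(X_t,W_t)$ for $t\in I_k=\{t_{k-1}+1,\dots,t_k\}$. On this subsequence we approximate the index by
$$\hat\eta_t(\theta)=Z_t\,\beta_k(\theta),\qquad t\in I_k. \tag{1}$$
The $q\times D$ matrix $Z_t$ is known to machine $k$. The vector $\beta_k(\theta)\in\mathbb R^D$ may be nonlinear in $\theta$ and may depend on all earlier subsequences. Only the coordinator needs to know the map $\beta_k$.

Write
$$l_t(\beta)=\log p(X_t\mid Z_t\beta),\qquad \hat\ell(\theta)=\sum_{k=1}^K\sum_{t\in I_k}l_t(\beta_k(\theta)).$$

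### 2.2 The local computation

The algorithm uses a set $\mathcal H_0\subseteq\mathcal H$, positive definite matrices $J(\eta)$ for $\eta\in\mathcal H_0$, and a working prior $Q$ on $\mathbb R^D$. One may think of $J$ as a multiple of the Fisher information of $p$. The *subsequence posterior* is
$$Q_k(d\beta)\propto\mathcal L_k(\beta)^{1/2}\,Q(d\beta),\qquad \mathcal L_k(\beta)=\prod_{t\in I_k}p(X_t\mid Z_t\beta)\,\mathbb I\{Z_t\beta\in\mathcal H_0\}. \tag{2}$$
DC-BATS raises the subsequence likelihood to the power $K$. We use the power $1/2$, because (2) serves only to find a point about which to expand.

**Algorithm 1** (machine $k$, with an integer $R\ge1$ and a number $s\ge R$).

1. **Anchor.** Draw $a_k\sim Q_k$, and put $H_t=Z_t^\top J(Z_ta_k)Z_t$. For $A\subseteq I_k$ and $t\in A$, define $H_A=\sum_{u\in A}H_u$ and the leverage $\tau_t(A)=\operatorname{tr}(H_A^+H_t)$, where $+$ denotes the pseudoinverse.
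2. **Screen.** Start from $A=I_k$. Repeat $R$ times: remove from $A$ all $t$ with $\tau_t(A)\ge1/R$. Call the final set $A_k$, and put $V_k=H_{A_k}$ and $\tau_t=\tau_t(A_k)$.
3. **Thin.** Set $\pi_t=1$ for $t\in I_k\setminus A_k$, and $\pi_t=\min(1,s\tau_t)$ for $t\in A_k$. Retain each $t$ independently with probability $\pi_t$. Let $w_t=1/\pi_t$ if $t$ is retained, and $w_t=0$ otherwise.
4. **Send** the retained triples $(X_t,Z_t,w_t)$, the anchor $a_k$, the matrix $V_k$, the summary $S_k$ of Assumption 2 below, and
$$g_k=\sum_{t\in I_k}(1-w_t)\nabla l_t(a_k).$$

The machines use independent randomness.

### 2.3 Aggregation

The coordinator forms
$$\tilde\ell(\theta)=\sum_{k=1}^K\Big\{g_k^\top\beta_k(\theta)+\sum_{t\in I_k:\,w_t>0}w_t\,l_t(\beta_k(\theta))\Big\}$$
and the region
$$\mathcal C=\big\{\theta:(\beta_k(\theta)-a_k)^\top V_k(\beta_k(\theta)-a_k)\le R\text{ for every }k\big\}. \tag{3}$$
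The *aggregated posterior* is
$$\tilde\Pi(d\theta)\propto\mathbb I\{\theta\in\mathcal C\}\,e^{\tilde\ell(\theta)}\,\Pi_0(d\theta). \tag{4}$$
Sampling from it requires no further contact with the machines. If (2) or (4) cannot be normalized, the output is arbitrary, and this counts as a failure in our bounds.

### 2.4 Comparison with earlier work

The closest work is Ou et al. (2021), together with the asymptotic theory of Wang and Srivastava (2023) for finite-state hidden Markov models. Those papers include latent-state models, which our Theorem 2 does not treat. Belletti et al. (2015) parallelize estimation under weak memory, and Wang et al. (2023) combine local ARIMA fits by weighted least squares. Yan et al. (2026) use block composite likelihoods for simulation-based inference. Bayesian fusion targets a product of subposteriors (Dai et al., 2023; Pagani et al., 2026), so it presupposes that each factor can be evaluated locally. We know of no earlier one-round guarantee for the full posterior of the nonstationary, non-Gaussian models in Section 4.

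Several of our ingredients are established.

- Taylor control variates are standard in subsampling MCMC (Bardenet et al., 2017; Quiroz et al., 2019). Quiroz et al. (2026) develop weighted subsampling for recursive likelihoods, and report that DC-BATS loses accuracy for GARCH persistence. Such samplers return to the data at each iteration.
- Fixed surrogate likelihoods appear in Bayesian coresets (Huggins et al., 2016), polynomial summaries (Huggins et al., 2017), and the gradient correction of Jordan et al. (2019), which uses a shared expansion point.
- Leverage sampling goes back to Drineas et al. (2006). Our screening step adapts the removal of heavy rows in Clarkson et al. (2019).
- The square-root likelihood argument in Lemma 1 follows Walker and Hjort (2001) and Zhang (2006).
- Compressing a convolution through a contour integral is the idea behind fast convolution quadrature (Schädle et al., 2006).

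Our contribution is a construction and analysis that combine these tools without a shared expansion point or any stability of the process. The central estimate bounds the variance of the aggregation error by a sum of one-step squared Hellinger distances. That sum is small under the full posterior, regardless of how it is divided among the machines.

## 3 Theoretical guarantees

### 3.1 Notation

The data follow the model with parameter $\theta_0\in\Theta$. Probabilities $\mathbb P_{\theta_0}$ include the randomness of the algorithm. We fix $\varepsilon\in(0,1]$ and $\delta\in(0,1/4]$, and write
$$\chi^2(\tilde\Pi\,\|\,\Pi)=\int\Big(\frac{d\tilde\Pi}{d\Pi}-1\Big)^2d\Pi.$$
Unmarked norms are Euclidean or Frobenius. For $\eta\in\mathcal H_0$, let $\|v\|_\eta^2=v^\top J(\eta)v$ and $\mathcal N(\eta)=\{\eta':\|\eta'-\eta\|_\eta\le1\}$.

Let $h^2(\eta,\eta')=1-\int\{p(x\mid\eta)p(x\mid\eta')\}^{1/2}dx$, so that $h$ is the Hellinger distance on $\mathcal H$. Define
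$$\Delta(\theta)=\sum_{t=1}^Th^2\big(\hat\eta_t(\theta),\hat\eta_t(\theta_0)\big),\qquad \Delta_k(\beta)=\sum_{t\in I_k}h^2\big(Z_t\beta,\hat\eta_t(\theta_0)\big).$$

### 3.2 Main assumptions

**Assumption 1 (Observation family).** The function $\log p(x\mid\eta)$ is twice continuously differentiable in $\eta\in\mathcal H$. There is $c\in(0,1]$ such that, for every $\eta\in\mathcal H_0$, we have $\mathcal N(\eta)\subset\mathcal H$ and
$$h^2(\eta',\eta'')\ge c\|\eta'-\eta''\|_\eta^2\quad\text{for }\eta',\eta''\in\mathcal N(\eta),\qquad h^2(\eta,\eta')\ge c\quad\text{for }\eta'\notin\mathcal N(\eta).$$

This concerns a single observation. It does not require $\theta$ to be identifiable.

**Assumption 2 (Factorization).** In (1), $Z_t$ is $\mathcal F_{t-1}$-measurable and computable by machine $k$. The map $\beta_k$ is determined by summaries $S_1,\dots,S_{k-1}\in\mathbb R^D$, where $S_j$ is computable by machine $j$.

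**Assumption 3 (Accuracy, information gain and curvature).** There are constants $G\ge0$ and $L\ge1$, and an event $\mathcal E\in\mathcal F_T$ of probability at least $1-\delta$, on which the following hold.

(a) $\sup_\theta|\hat\ell(\theta)-\ell(\theta)|\le\varepsilon/50$.

(b) $\int e^{\ell}\,d\Pi_0\ge e^{-G}\sup_\theta e^{\ell(\theta)}$, and for every $k$,
$$\int\mathcal L_k^{1/2}\,dQ\ge e^{-G}\prod_{t\in I_k}p(X_t\mid\hat\eta_t(\theta_0))^{1/2}.$$

(c) For every $t$, every $\eta\in\mathcal H_0$ with $\hat\eta_t(\theta_0)\in\mathcal N(\eta)$, and every $\eta'\in\mathcal N(\eta)$,
$$-LJ(\eta)\preceq\nabla^2\log p(X_t\mid\eta')\preceq LJ(\eta).$$

Part (b) takes the place of stationarity and mixing. For example, suppose that the log-likelihood has a Lipschitz constant polynomial in $T$, and that the prior gives polynomial mass to small balls. Then the first inequality holds with $G=O(\log T)$. The observed information need not converge under any normalization.

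For the main application, let $X_t\in\mathbb R^n$ and
$$X_t=\mu_t+\Sigma_t^{1/2}\zeta_t,\qquad \eta_t(\theta)=(\mu_t,\Sigma_t)=\sum_{j=0}^{t-1}\Psi_j(\theta)W_{t-j}. \tag{5}$$
The innovation $\zeta_t$ is independent of $\mathcal F_{t-1}$. It is standard Gaussian, or standard multivariate Student with a fixed number $\nu>0$ of degrees of freedom. The dimensions of $X_t$, $W_t$ and $\theta$ are fixed.

**Assumption 4 (Filters and prior).** There are $C_0\ge1$, $\rho\in(0,1)$ and a finite subset $\Omega$ of the unit circle such that the following hold for all $\theta,\theta'\in\Theta$. Put
$$\mathcal K=\{z\in\mathbb C:|z|\le\rho\}\cup\{x\omega:0\le x\le1,\ \omega\in\Omega\}.$$

(a) The series $F_\theta(z)=\sum_{j\ge0}\Psi_j(\theta)z^{-j-1}$ converges for $|z|>1$ and extends analytically to $\mathbb C\setminus\mathcal K$. Whenever $0<\operatorname{dist}(z,\mathcal K)\le1$, it satisfies $\|F_\theta(z)\|\le C_0\operatorname{dist}(z,\mathcal K)^{-C_0}$.

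(b) $\|\Psi_j(\theta)-\Psi_j(\theta')\|\le C_0(1+j)^{C_0}\|\theta-\theta'\|$ for all $j$.

(c) $\Sigma_t(\theta)\succeq C_0^{-1}I$ for all $t$.

(d) The ball of radius $r\le1$ about $\theta$ has prior mass at least $(r/C_0)^{C_0}$.

The coefficients $\Psi_j$ need not be summable or tend to zero. Part (d) allows priors with atoms, such as a point mass at a unit root mixed with a continuous component.

### 3.3 Main results

Set
$$\Gamma=G+\log\frac{16K}{\delta\varepsilon^2},\qquad b=\log\frac2\delta,\qquad R=\Big\lceil\frac{6\Gamma}{c}\Big\rceil,\qquad s=\frac{2500\,bL^2R\,\Gamma}{c\,\varepsilon^2}. \tag{6}$$
Two lemmas prepare the main theorem. The first locates the anchors and the full posterior.

**Lemma 1.** Under Assumptions 2 and 3, with probability at least $1-5\delta/4$, the event $\mathcal E$ occurs and
$$\max_k\Delta_k(a_k)\le\Gamma,\qquad\int e^{\Delta(\theta)}\,\Pi(d\theta)\le e^\Gamma. \tag{7}$$

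Hellinger distances are bounded, so (7) leaves open the possibility that a few indices are far from their anchors. Screening isolates them.

**Lemma 2.** Step 2 of Algorithm 1 removes at most $DR^2$ observations. If $v\in\mathbb R^D$ satisfies $\sum_{t\in I_k}\min(1,v^\top H_tv)\le R$, then $v^\top H_tv\le1$ for all $t\in A_k$, and $v^\top V_kv\le R$.

**Theorem 1 (Recovery of the full posterior).** Suppose Assumptions 1–3 hold, and run Algorithm 1 with the values in (6). With probability at least $1-3\delta$,
$$\chi^2(\tilde\Pi\,\|\,\Pi)\le\varepsilon^2,$$
and every machine retains at most
$$3sD=O\Big(\frac{D\,L^2\,\Gamma^2\log(2/\delta)}{c^2\varepsilon^2}\Big)$$
observations. The implied constant is universal.

No lower bound on the subsequence lengths is needed. The error $\tilde\ell-\ell$ may grow with $K$, but it is nearly constant over the bulk of the posterior, and constants disappear on normalization.

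**Theorem 2 (Nonstationary and long-memory filters).** Consider model (5) under Assumption 4. Let $M\ge T\ge2$ satisfy $\mathbb P_{\theta_0}(\max_{t\le T}\|W_t\|>M)\le\delta/2$, and put $\Lambda=\log\{M/(\varepsilon\delta)\}$.

For every partition into consecutive subsequences, Algorithm 1 can be configured so that the following holds with probability at least $1-3\delta$: we have $\chi^2(\tilde\Pi\,\|\,\Pi)\le\varepsilon^2$, and every machine sends at most
$$C\,\varepsilon^{-2}\Lambda^{\kappa}\log(2/\delta)$$
numbers, where $\kappa$ is given in the table.

| Filter | Student | Gaussian |
|---|---|---|
| Finite order ($\Psi_j=0$ for $j\ge1$, with lags placed in $W_t$) | 2 | 4 |
| General | 10 | 12 |

The constant $C$ depends only on the dimensions, $\nu$, $C_0$, $\rho$ and $\Omega$. The configuration uses these quantities and $M,T,\varepsilon,\delta$, but not $\theta_0$. Each number can be rounded to $O(\Lambda)$ bits if the failure probability is increased to $4\delta$.

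When the inputs grow polynomially, so that $M=(T/\delta)^{O(1)}$, the messages are polylogarithmic in $T$.

Rates of convergence in these models vary between parameters and can be random. The $\chi^2$ bound adapts to them automatically.

**Corollary 1 (Probabilities and moments).** On the event in Theorem 1 or 2, the total variation distance between $\tilde\Pi$ and $\Pi$ is at most $\varepsilon/2$. Let $\xi(\theta)$ be any real functional, with standard deviation $\sigma_\xi<\infty$ and fourth central moment $m_4$ under $\Pi$. Then its means under $\tilde\Pi$ and $\Pi$ differ by at most $\varepsilon\sigma_\xi$. The Wasserstein-1 distance between its two laws is also at most $\varepsilon\sigma_\xi$, and its variances differ by at most $\varepsilon m_4^{1/2}+\varepsilon^2\sigma_\xi^2$.

Our last result explains why we change the aggregation rule, and why we restrict the structure of the memory.

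**Theorem 3 (Two obstructions).** Let $K=2$, with subsequences of equal length.

(a) Let $X_t=\theta X_{t-1}+\zeta_t$, with $X_0=0$, standard Gaussian innovations, $\theta_0=1$ and a uniform prior on $[0,2]$. Form each subsequence posterior from its likelihood conditional on the preceding observation, raised to any fixed positive power. The total variation distance between their Wasserstein barycenter and $\Pi$ does not tend to zero in probability.

(b) For every $a>0$, there is a fixed Gaussian model (5), with polynomially growing inputs, that satisfies Assumption 4(b)–(d) and $\|\Psi_j\|\le j^{-a}$ for $j\ge1$, and has the following property. No one-round method with messages of $o(T)$ bits produces an output whose total variation distance from $\Pi$ tends to zero in probability.

## 4 Examples

In each example, $\Theta$ is compact, the scatter is bounded below, and the prior satisfies Assumption 4(d). Pre-sample values are set to zero, as in (5). The conditions on growth concern only $\theta_0$, so the prior may also support explosive parameter values.

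### 4.1 Unit roots, cointegration and null recurrence

A vector autoregression with an intercept and a polynomial trend is a finite-order model. If its true companion matrix has spectral radius at most one, its powers grow polynomially. Gaussian and Student innovations satisfy $\max_{t\le T}\|\zeta_t\|\le(T/\delta)^{O(1)}$ with probability at least $1-\delta/2$, so we may take $M=(T/\delta)^{O(1)}$.

This covers repeated and seasonal unit roots. It also covers reduced-rank error-correction models, since $\Psi_0(\theta)$ may be nonlinear in $\theta$. The same reasoning applies to regression on polynomially growing covariates with autoregressive errors, including errors with a unit root.

The nonlinear model $X_t=X_{t-1}+\gamma^\top f(X_{t-1})+\sigma\zeta_t$ is covered for every known bounded measurable $f$. The chain may be positive recurrent, null recurrent or transient.

With Student innovations and fixed $\varepsilon,\delta$, each machine sends $O(\log^2T)$ numbers in all of these cases.

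### 4.2 ARFIMA and ARTFIMA models

Let $B$ be the backshift operator, and consider
$$\alpha_\theta(B)X_t=\sigma\zeta_t,\qquad\alpha_\theta(x)=\frac{\phi(x)(1-e^{-\lambda}x)^d}{\psi(x)}.$$
Here $d$ is real, $\lambda\ge0$, and $\phi,\psi$ are polynomials with constant term one. Suppose that, throughout $\Theta$, the roots of $\psi$ have modulus at least $1/\rho$.

With $W_t=(1,X_{t-1})$, the location filter has transform $1-\alpha_\theta(1/z)$. Its singularities lie in $\{|z|\le\rho\}\cup[0,1]$, and it grows at most polynomially near this set. Thus Assumption 4(a) holds with $\Omega=\{1\}$. Cauchy's estimate on $|z|=1+1/(j+1)$ gives Assumption 4(b).

If the true $\phi$ has no root in the open unit disc, the coefficients of $1/\alpha_{\theta_0}$ grow polynomially, and again $M=(T/\delta)^{O(1)}$. Theorem 2 therefore covers every order of integration, including $d\ge1/2$. Its bound is uniform as $\lambda\downarrow0$ and as an autoregressive root approaches one. The latter is the regime in which the ARTFIMA experiments of Ou et al. (2021) show the largest errors.

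### 4.3 Integrated and fractionally integrated GARCH

Let $X_t=\sigma_t\zeta_t$, with
$$\sigma_t^2=\gamma_0+\sum_{j=1}^{t-1}\gamma_jX_{t-j}^2,\qquad\gamma_0>0,\quad\gamma_j\ge0.$$
For GARCH and FIGARCH, $\sum_{j\ge1}\gamma_jx^j=1-\alpha_\theta(x)$, with $\alpha_\theta$ as in Section 4.2. Under the same condition on $\psi$, Assumption 4 holds with $W_t=(1,X_{t-1}^2)$.

If the innovations have finite variance and $\mathbb E\zeta_1^2\sum_{j\ge1}\gamma_j\le1$ at $\theta_0$, induction gives $\mathbb E\sigma_t^2\le\gamma_0t$. Markov's inequality then yields a polynomial $M$. We do not need a stationary solution to exist.

## 5 Discussion

For the observation-driven models considered here, one round of communication recovers the full posterior without stationarity, mixing, unbiased estimators or a restriction on the number of subsequences. The cost is governed by the rank of the memory, the curvature of the observation family and the information gain.

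The results have several limits. Correct specification is used in Lemma 1, although the approximation argument applies to any data satisfying (7) and Assumption 3(a) and (c). Exponentially explosive series have $\Lambda$ of order $T$, so Theorem 2 gives no compression for them. Theorem 2 concerns likelihoods with fixed pre-sample values, and does not treat general latent-state models.

Finally, we bound communication and approximation error, but not the cost of sampling from (2) or (4). The anchor need not be an exact draw: if its law has density at most $e^{G'}$ relative to $Q_k$, the same proof applies with $G+G'$ in place of $G$. Our constants and logarithmic exponents are large, and we have not studied practical tuning.

## Appendix: Proofs

### A.1 Proof of Lemma 1

Write $p_t=p(\cdot\mid\eta_t(\theta_0))$ and $\hat p_t=p(\cdot\mid\hat\eta_t(\theta_0))$. Fix a set of times $I$ and a predictable sequence $\eta_t'$. Define
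$$E_t=\begin{cases}\dfrac{\{p(X_t\mid\eta_t')\hat p_t(X_t)\}^{1/2}}{p_t(X_t)}\,e^{h^2(\eta_t',\hat\eta_t(\theta_0))},&t\in I,\\[2ex]\dfrac{\hat p_t(X_t)}{p_t(X_t)},&t\notin I.\end{cases}$$
Since $(1-x)e^x\le1$, each factor has conditional mean at most one given $\mathcal F_{t-1}$. Hence $\mathbb E\prod_tE_t\le1$. By Assumption 3(a),
$$\mathbb E\bigg[\mathbb I_{\mathcal E}\prod_{t\in I}\Big\{\frac{p(X_t\mid\eta_t')}{\hat p_t(X_t)}\Big\}^{1/2}e^{h^2(\eta_t',\hat\eta_t(\theta_0))}\bigg]\le e^{\varepsilon/50}. \tag{8}$$

Take $I=I_k$ and $\eta_t'=Z_t\beta$, and integrate (8) against $Q$. This shows that the normalizer of (2) is almost surely finite on $\mathcal E$. By Assumption 3(b), on $\mathcal E$,
$$\frac{dQ_k}{dQ}(\beta)\le e^G\prod_{t\in I_k}\Big\{\frac{p(X_t\mid Z_t\beta)}{\hat p_t(X_t)}\Big\}^{1/2}.$$
Therefore $\mathbb E[\mathbb I_{\mathcal E}e^{\Delta_k(a_k)}]\le2e^G$.

For the full posterior, let $f_0=e^\ell/\int e^\ell d\Pi_0$. On $\mathcal E$ we have $f_0\le e^G$ everywhere, so
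$$f_0(\theta)=\{f_0(\theta)f_0(\theta_0)\}^{1/2}e^{\{\ell(\theta)-\ell(\theta_0)\}/2}\le e^{G+\varepsilon/50}\,e^{\{\hat\ell(\theta)-\hat\ell(\theta_0)\}/2}.$$
Apply (8) with $I=\{1,\dots,T\}$ and $\eta_t'=\hat\eta_t(\theta)$, and integrate against $\Pi_0$. This gives $\mathbb E[\mathbb I_{\mathcal E}\int e^\Delta d\Pi]\le2e^G$.

By Markov's inequality, the probability that $\mathcal E$ occurs and (7) fails is at most $2(K+1)e^{G-\Gamma}\le\delta/4$. ∎

### A.2 Proof of Lemma 2

For $t\in A$, the range of $H_t$ lies in that of $H_A$. The largest eigenvalue of $(H_A^+)^{1/2}H_t(H_A^+)^{1/2}$ is at most its trace. Thus
$$H_t\preceq\tau_t(A)H_A,\qquad\sum_{t\in A}\tau_t(A)=\operatorname{rank}H_A\le D. \tag{9}$$
Each of the $R$ screening steps therefore removes at most $DR$ observations.

Call $t$ *large* if $v^\top H_tv>1$. There are at most $R$ large indices. Suppose the current set $A$ contains one. Let $t$ maximize $v^\top H_tv$ over $A$, with value $x>1$. Then
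$$v^\top H_Av\le x\sum_{u\in A}\min(1,v^\top H_uv)\le xR.$$
By (9), $x\le\tau_t(A)\,xR$, so $t$ is removed. After $R$ steps no large index remains. Consequently $v^\top V_kv=\sum_{t\in A_k}\min(1,v^\top H_tv)\le R$. ∎

### A.3 Proofs of Theorem 1 and Corollary 1

Condition on data and anchors for which $\mathcal E$ and (7) hold. Let $\mathbb E_w$ denote expectation over the thinning. For $t\in I_k$, put $\bar\eta_t=Z_ta_k\in\mathcal H_0$ and $\|\cdot\|_t=\|\cdot\|_{\bar\eta_t}$.

**Step 1: the region contains almost all posterior mass.** Suppose $\Delta(\theta)\le2\Gamma$. Assumption 1 and the triangle inequality for $h$ give
$$c\sum_{t\in I_k}\min\big(1,\|\hat\eta_t(\theta)-\bar\eta_t\|_t^2\big)\le2\Delta_k(a_k)+2\Delta(\theta)\le6\Gamma\le cR.$$
Lemma 2, with $v=\beta_k(\theta)-a_k$, shows that $\theta\in\mathcal C$. In particular $\theta_0\in\mathcal C$. By (7),
$$\Pi(\mathcal C^c)\le\Pi(\Delta>2\Gamma)\le e^{-\Gamma}\le\varepsilon^2/16. \tag{10}$$

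**Step 2: the variance of the error.** Terms with $\pi_t=1$ are exact. If $\pi_t=0$, then $Z_t=0$ by (9), so $l_t$ is constant. All sums below run over the remaining indices, for which $0<\pi_t=s\tau_t<1$.

Let $r_t(\eta)$ be the remainder in the first-order Taylor expansion of $\log p(X_t\mid\eta)$ about $\bar\eta_t$. Define
$$d_t(\theta)=r_t(\hat\eta_t(\theta))-r_t(\hat\eta_t(\theta_0)),\qquad Y(\theta)=\sum_t(w_t-1)d_t(\theta).$$
By the definition of $g_k$, the difference $\tilde\ell-\hat\ell-Y$ does not depend on $\theta$.

For $\theta\in\mathcal C$, (9) gives
$$\|\hat\eta_t(\theta)-\bar\eta_t\|_t^2\le R\tau_t\le R/s\le1. \tag{11}$$
This also holds at $\theta_0$, so Assumption 3(c) applies throughout $\mathcal N(\bar\eta_t)$. On the ball of radius $(R\tau_t)^{1/2}$ about $\bar\eta_t$, the remainder is bounded by $LR\tau_t/2$. On the same ball it is Lipschitz for $\|\cdot\|_t$, with constant $L(R\tau_t)^{1/2}$. Using Assumption 1, we obtain
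$$\frac{|d_t(\theta)|}{\pi_t}\le\frac{LR}{s},\qquad\sum_t\frac{d_t(\theta)^2}{\pi_t}\le\frac{L^2R}{s}\sum_t\|\hat\eta_t(\theta)-\hat\eta_t(\theta_0)\|_t^2\le\frac{L^2R}{cs}\,\Delta(\theta). \tag{12}$$
The second bound sums over all machines and contains no factor $K$.

**Step 3: exponential moments.** Put $u=50b/\varepsilon$. By (6),
$$\frac{u^2L^2R}{cs}=\frac b\Gamma\le1,\qquad\frac{uLR}{s}\le1.$$
The summands of $Y(\theta)$ are independent and centered. Each has magnitude at most $|d_t|/\pi_t$ and variance at most $d_t^2/\pi_t$. Since $e^x\le1+x+x^2$ for $|x|\le1$, (12) yields
$$\mathbb E_we^{\pm uY(\theta)}\le e^{b\Delta(\theta)/\Gamma},\qquad\theta\in\mathcal C.$$
By Fubini's theorem, Jensen's inequality and (7),
$$\mathbb E_w\int_{\mathcal C}e^{u|Y|}d\Pi\le2\Big(\int e^\Delta d\Pi\Big)^{b/\Gamma}\le2e^b.$$
Hence, with conditional probability at least $1-\delta$, we have $\int_{\mathcal C}e^{u|Y|}d\Pi\le2e^b/\delta=e^{2b}$. Let $Y'=Y+\hat\ell-\ell$. Assumption 3(a) then gives
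$$\int_{\mathcal C}e^{u|Y'|}d\Pi\le e^{3b}. \tag{13}$$

**Step 4: the divergence.** Put $x_0=3b$, so that $x_0\ge1$ and $u\ge4x_0$. By (13) and Markov's inequality, $u|Y'|\mathbb I_{\mathcal C}$ is stochastically dominated under $\Pi$ by $x_0$ plus a standard exponential variable. Since $|e^y-1|\le|y|e^{|y|}$,
$$\int_{\mathcal C}(e^{Y'}-1)^2d\Pi\le\frac{e^{1/2}}{u^2}\int_0^\infty(x_0+x)^2e^{-x/2}dx=\frac{e^{1/2}(2x_0^2+8x_0+16)}{u^2}\le\frac{43x_0^2}{u^2}<\frac{3\varepsilon^2}{16}.$$
Let $f=\mathbb I_{\mathcal C}e^{Y'}$. Together with (10), this gives $\int(f-1)^2d\Pi\le\varepsilon^2/4$, and hence $1/2\le\int f\,d\Pi\le3/2$. Since $\tilde\Pi\propto f\,\Pi$,
$$\chi^2(\tilde\Pi\,\|\,\Pi)=\frac{\operatorname{var}_\Pi f}{(\int f\,d\Pi)^2}\le\varepsilon^2.$$

**Step 5: the message size.** By (9), the expected number of indices retained from $A_k$ is at most $sD$. By Chernoff's bound, this number exceeds $2sD$ with probability at most $e^{-sD/3}\le e^{-\Gamma}$. A union bound over the machines costs at most $\delta/16$. Screening contributes at most $DR^2\le sD$ further observations per machine.

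The total failure probability is at most $5\delta/4+\delta+\delta/16<3\delta$. This proves Theorem 1.

For Corollary 1, the Cauchy–Schwarz inequality gives the total variation bound, and also
$$\Big|\int\varphi\,d\tilde\Pi-\int\varphi\,d\Pi\Big|\le\varepsilon\,(\operatorname{var}_\Pi\varphi)^{1/2}.$$
Apply this to $\xi$, to every 1-Lipschitz function of $\xi$, and to $(\xi-\int\xi\,d\Pi)^2$. The Wasserstein bound follows from Kantorovich duality, since a 1-Lipschitz map cannot increase variance. ∎

### A.4 Proof of Theorem 2

We verify Assumptions 1–3. The constant $C$ may change between occurrences.

**Step 1: the observation family.** Let $\mathcal H_0=\mathcal H$ be the set of pairs $(\mu,\Sigma)$ with $\Sigma\succ0$. Define
$$\|(v,V)\|_{(\mu,\Sigma)}^2=4v^\top\Sigma^{-1}v+4\operatorname{tr}(\Sigma^{-1}V\Sigma^{-1}V).$$
Invertible affine maps of the observation act affinely on $(\mu,\Sigma)$, and preserve both these norms and $h$. It therefore suffices to consider $\eta=(0,I)$. Its ball $\mathcal N$ is a compact subset of $\mathcal H$ on which $I/2\preceq\Sigma\preceq3I/2$.

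For both families, $\eta'\mapsto p(\cdot\mid\eta')^{1/2}$ is injective and continuously differentiable into $L^2$. Its derivative is injective because the Fisher information is positive definite. The map is therefore bi-Lipschitz on $\mathcal N$, which gives the first inequality of Assumption 1.

If $h(\eta,\eta_j)\to0$, then the quartiles of every one-dimensional projection converge, so $\eta_j\to\eta$. This gives the second inequality.

On $\mathcal N$, the first two derivatives of $\mathsf q=(x-\mu)^\top\Sigma^{-1}(x-\mu)$ with respect to $(\mu,\Sigma)$ are $O(1+\|x\|^2)$. Also $\nu+\mathsf q\ge(1+\|x\|^2)/C$. Up to a constant, the log-density is $-\frac12\log\det\Sigma$ minus either $\mathsf q/2$ or $\frac{\nu+n}{2}\log(\nu+\mathsf q)$. Its Hessian on $\mathcal N$ is thus
$$O(1+\|x\|^2)\ \text{ in the Gaussian case},\qquad O(1)\ \text{ in the Student case}. \tag{14}$$

**Step 2: a short expansion of the filter.** Let $\mathcal K_T$ be the closed $1/T$-neighborhood of $\mathcal K$. It is a finite union of convex sets, each containing a neighborhood of zero. Its boundary is therefore a Jordan curve of length at most $C$. By Assumption 4(a),
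$$\Psi_j(\theta)=\frac1{2\pi\mathrm i}\oint_{\partial\mathcal K_T}F_\theta(z)z^j\,dz,\qquad\oint_{\partial\mathcal K_T}\|F_\theta(z)\|\,|dz|\le CT^{C_0}. \tag{15}$$

For $y\in\mathcal K_T$, put $r(y)=(1+2/T-|y|)/2\in[1/(2T),1]$. We claim that $\mathcal K_T$ is covered by $O(\log T)$ discs with centers $y_i\in\mathcal K_T$ and radii $r_i=r(y_i)$.

Within $1/T$ of the central disc, $r(y)\ge(1-\rho)/2$, so $O(1)$ discs suffice. Within $1/T$ of a given ray, the points with $2^{-l-1}<r(y)\le2^{-l}$ form a set of diameter $O(2^{-l})$, which again needs $O(1)$ discs. Only $O(\log T)$ values of $l$ occur. This proves the claim.

Let $f_{il}(j)$ be the coefficient of $x^l$ in $(y_i+r_ix)^j$. For $j\le T$ and $|x|\le2$, this polynomial has modulus at most $(1+2/T)^T\le e^2$. Cauchy's estimate and multiplication of polynomials give
$$|f_{il}(j)|\le e^22^{-l}\quad(j\le T),\qquad f_{il}(j+j')=\sum_{l'=0}^lf_{il'}(j)f_{i,l-l'}(j'). \tag{16}$$

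Partition the contour into measurable pieces, with the $i$th piece inside the $i$th disc. Let $C_{il}(\theta)$ be the integral of $(2\pi\mathrm i)^{-1}F_\theta(z)\{(z-y_i)/r_i\}^l$ over the $i$th piece. For an integer $P\ge1$, put
$$\hat\Psi_j(\theta)=\operatorname{Re}\sum_i\sum_{l<P}C_{il}(\theta)f_{il}(j).$$
By (15) and (16), uniformly in $\theta$ and $j\le T$,
$$\|C_{il}(\theta)\|+\|\Psi_j(\theta)\|\le CT^{C_0},\qquad\|\hat\Psi_j(\theta)-\Psi_j(\theta)\|\le CT^{C_0}2^{-P}. \tag{17}$$

**Step 3: the factorization.** Define $\hat\eta_t$ by (5), with $\hat\Psi_j$ in place of $\Psi_j$. For $t\in I_k$, machine $k$ can compute the predictable vectors
$$U^{(k)}_{il}(t)=\sum_{u=t_{k-1}+1}^tf_{il}(t-u)W_u.$$
Let $S_k$ collect their values at $t=t_k$. By (16), the coordinator can compute
$$\bar U^{(k)}_{il}:=\sum_{u\le t_{k-1}}f_{il}(t_{k-1}-u)W_u=\sum_{k'<k}\sum_{l'\le l}f_{il'}(t_{k-1}-t_{k'})\,U^{(k')}_{i,l-l'}(t_{k'}).$$
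A second use of (16) gives, for $t\in I_k$,
$$\hat\eta_t(\theta)=\operatorname{Re}\sum_i\bigg[\sum_{l<P}C_{il}(\theta)U^{(k)}_{il}(t)+\sum_{l'<P}f_{il'}(t-t_{k-1})\Big\{\sum_{l=l'}^{P-1}C_{il}(\theta)\bar U^{(k)}_{i,l-l'}\Big\}\bigg].$$
Let $\beta_k(\theta)$ collect the real and imaginary parts of the $C_{il}(\theta)$ and of the expressions in braces. The last display is linear in $\beta_k(\theta)$, with predictable coefficients known to machine $k$. Thus Assumption 2 holds with $D=O(P\log T)$.

In the finite-order case, take $\beta_k(\theta)=\operatorname{vec}\Psi_0(\theta)$ instead. Then $D=O(1)$ and $\hat\eta_t=\eta_t$.

**Step 4: Assumption 3.** Let $\mathcal E$ be the event that $\max_t\|W_t\|\le M$ and
$$\max_t\|\zeta_t\|\le\begin{cases}C\Lambda^{1/2}&\text{in the Gaussian case},\\e^{C\Lambda}&\text{in the Student case}.\end{cases}$$
For large enough $C$, a union bound gives $\mathbb P_{\theta_0}(\mathcal E)\ge1-\delta$.

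On $\mathcal E$, (17) bounds all $\|\eta_t(\theta)\|$ and $\|X_t\|$ by $e^{C\Lambda}$. Within distance $1/(2C_0)$ of $\eta_t(\theta)$, the scatter is at least $I/(2C_0)$. The gradient of $\log p(X_t\mid\cdot)$ is therefore at most $e^{C\Lambda}$ there. Hence there is $\varrho=e^{-C\Lambda}$ such that, for all $t$ and $\theta$,
$$\|\eta-\eta_t(\theta)\|\le\varrho\quad\Longrightarrow\quad\eta\in\mathcal H\ \text{ and }\ \Big|\log\frac{p(X_t\mid\eta)}{p(X_t\mid\eta_t(\theta))}\Big|\le\frac{\varepsilon}{100T}. \tag{18}$$

By (17), a choice $P=O(\Lambda)$ ensures that $\|\hat\eta_t(\theta)-\eta_t(\theta)\|\le\varrho/2$. Thus $\sup_\theta|\hat\ell-\ell|\le\varepsilon/100$, which proves part (a), and $D=O(\Lambda^2)$.

By Assumption 4(b) and (18), $\ell$ stays within one of $\ell(\theta)$ on a ball of radius $e^{-C\Lambda}$ about any $\theta$. Assumption 4(d) then gives the first inequality of part (b) with $G=O(\Lambda)$.

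On $\mathcal E$, all entries of $Z_t$ and $\beta_k(\theta)$ are at most $e^{C\Lambda}$ in magnitude. Take $Q$ uniform on a centered cube whose half-width is twice this bound. A small cube of side $e^{-C\Lambda}$ centered at $\beta_k(\theta_0)$ has $Q$-mass at least $e^{-CD\Lambda}$. Throughout the small cube, $\|Z_t\beta-\eta_t(\theta_0)\|\le\varrho$ for all $t\in I_k$. By (18), the second inequality of part (b) holds with $G=O(D\Lambda)$.

For part (c), suppose $\hat\eta_t(\theta_0)\in\mathcal N(\eta)$, and standardize so that $\eta=(0,I)$. The standardized observation has norm $O(1+\|\zeta_t\|)$. By (14), we may take $L=O(1)$ for Student innovations and $L=O(\Lambda)$ for Gaussian innovations.

**Step 5: counting.** Since $K\le M$, we have $\Gamma=O(D\Lambda)$. Each retained observation takes $O(D)$ numbers, and the rest of the message takes $O(D^2)$. Theorem 1 therefore bounds the message by
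$$O\big(D^4L^2\Lambda^2\varepsilon^{-2}\log(2/\delta)\big)$$
numbers. Substituting the values of $D$ and $L$ gives the table.

**Step 6: finite precision.** Double $s$. With probability at least $1-\delta$, no index with $\pi_t<\delta/T$ is retained. For $t\in A_k$, Lemma 2 and Step 1 of Section A.3 give $\hat\eta_t(\theta_0)\in\mathcal N(Z_ta_k)$. The scatter part of $Z_ta_k$ is thus at least $I/C$. Only these indices contribute to $V_k$ and $g_k$, so every transmitted number is at most $e^{C\Lambda}$ in magnitude.

The coordinator's formulas in Step 3 are linear in the summaries, with coefficients at most $e^{C\Lambda}$. Combine this with the gradient bound in Step 4. Uniformly in $\theta$, rounding to $O(\Lambda)$ bits then changes $\tilde\ell$ by at most $\varepsilon/100$, and each quadratic form in (3) by at most $1/2$.

Let the coordinator use the threshold $R+1/2$. Its region contains $\mathcal C$ and lies inside the exact region with threshold $2R$. Thus (10) still holds, and (11)–(12) hold with $(2R,2s)$ in place of $(R,s)$. The approximation and rounding errors total at most $\varepsilon/50$. The rest of Section A.3 applies unchanged. ∎

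### A.5 Proof of Theorem 3

Write $T=2m$.

**Part (a).** Let $\hat\theta_k$ be the least-squares estimator on subsequence $k$, and let $Q_{k,m}=\sum_{t\in I_k}X_{t-1}^2$. Use the identity $2X_{t-1}\zeta_t=X_t^2-X_{t-1}^2-\zeta_t^2$ and Donsker's theorem. Jointly for $k=1,2$,
$$\big(m^{-2}Q_{k,m},\ m(\hat\theta_k-1)\big)\Rightarrow(q_k,e_k),$$
where, for a standard Brownian motion $\mathsf B$,
$$q_k=\int_{k-1}^k\mathsf B(x)^2dx,\qquad e_k=\frac{\mathsf B(k)^2-\mathsf B(k-1)^2-1}{2q_k}.$$

All three posteriors are normal distributions truncated to $[0,2]$, and the truncation is asymptotically negligible. In one dimension the barycenter averages quantile functions. It is therefore atomless, with median $(\hat\theta_1+\hat\theta_2)/2+o_P(m^{-1})$.

The full posterior has precision $Q_{1,m}+Q_{2,m}$ before truncation, and is centered at the precision-weighted average of the $\hat\theta_k$. The mass it assigns below the barycenter's median converges in law to
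$$\Phi\bigg(\frac{(q_2-q_1)(e_1-e_2)}{2\sqrt{q_1+q_2}}\bigg),$$
where $\Phi$ is the standard normal distribution function.

At the path $\mathsf B(x)=x$, we have $(q_1,q_2,e_1,e_2)=(1/3,7/3,0,3/7)$. The argument of $\Phi$ is nonzero at this path and continuous there in the uniform norm. Wiener measure has full support, so the limit differs from $1/2$ with positive probability. The barycenter assigns mass exactly $1/2$ to the same half-line, which proves (a).

**Part (b).** We embed an inner product between the two machines' data. Related communication bounds for correlations are due to Hadar et al. (2019); the argument here is direct.

Let $U_t$ be uniform signs and let $v_t,\zeta_t$ be standard Gaussian, all independent. Put $V_t=4^{a\lceil\log_4t\rceil}v_t$ and $W_t=(1,U_t,V_t)$, and let
$$X_t=\theta U_t+\sum_{j\in\{1,4,16,\dots\},\ j<t}j^{-a}V_{t-j}+\zeta_t.$$
Take $\theta_0=0$ and the uniform prior on $[-1,1]$. The stated conditions hold. The full posterior is within $o_P(1)$ in total variation of $\mathrm N(\hat\theta,1/T)$, where $\hat\theta=T^{-1}\sum_tU_t\zeta_t$.

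Let $m\to\infty$ through powers of four. Define three vectors of length $m/2$, indexed by $m/4<t\le3m/4$:
$$v'=(v_t),\qquad\zeta'=(\zeta_{m+t}),\qquad U'=(U_{m+t}).$$
From the second subsequence, only lag $m$ reaches the coordinates of $v'$. That subsequence therefore depends on $(v',\zeta')$ only through $v'+\zeta'$.

Let $\mathcal S$ be generated by $v'+\zeta'$, by all the variables $U_t,v_t,\zeta_t$ outside the three vectors, and by the method's randomness. Then $\omega=(\zeta'-v')/\sqrt2$ is standard Gaussian, and $\omega$, $U'$ and $\mathcal S$ are independent. The first machine's message $\mathsf M$ is a function of $(\omega,\mathcal S)$. The output is a function of $(\mathsf M,U',\mathcal S)$.

For any fixed orthonormal basis $(o_i)$, the coordinates $\langle o_i,\omega\rangle$ are independent. Conditional mutual information therefore satisfies
$$\sum_iI(\langle o_i,\omega\rangle;\mathsf M\mid\mathcal S)\le I(\omega;\mathsf M\mid\mathcal S)=o(T).$$
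Multiply $U'$ coordinatewise by the rows of a Hadamard matrix of order $m/2$, and normalize. This gives an orthonormal basis in which each vector has the law of $U'/\sqrt{m/2}$. Averaging the last inequality over $U'$ shows that $N=\langle U',\omega\rangle/\sqrt{m/2}$ satisfies
$$I(N;\mathsf M\mid U',\mathcal S)=o(1).$$
The variable $N$ is standard Gaussian and independent of $(U',\mathcal S)$. By Pinsker's inequality, the joint law of $N$ and $(\mathsf M,U',\mathcal S)$ is within $o(1)$ in total variation of the product of its marginals.

On the other hand, $\sqrt T\hat\theta$ equals $N/\sqrt8$ plus a function of $(U',\mathcal S)$. If the output approached $\Pi$ in total variation, its median would equal $\hat\theta+o_P(T^{-1/2})$. Then $N$ would be within $o_P(1)$ of a function of $(\mathsf M,U',\mathcal S)$. This contradicts the asymptotic independence just proved. ∎
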